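# The Limits of Pruning and Approximation in Nearest Neighbor Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the planning problem that active search poses under the $k$-nearest neighbor model of Garnett et al. (2012): maximize the expected number of targets found, with expectations taken under the model's own predictions. We give two nearly tight lower bounds, both on explicit point sets in high-dimensional Euclidean space.

First, fix any $k\ge3$, and let the budget $t$ and the inverse pseudocount $1/\gamma$ each be at least a fixed power of the number of points $n$. The greedy policy is within a factor $(k+1)\min(t,1/\gamma)$ of optimal. We prove that approximating the optimum within $\min(t,1/\gamma)^{1-\varepsilon}$ is PSPACE-hard. For $\gamma\le1/n$ and $t=\lfloor n/2\rfloor$, even a factor of $n^{1-\varepsilon}$ is hard.

Second, fix any pseudocount and let $k$ be part of the input. Under the Strong Exponential Time Hypothesis, no algorithm finds the exact $\ell$-step decision in time $\mathcal O(n^{(1-\varepsilon)\ell})$ once the constant $\ell$ is large enough. In the worst case, the exponent of exhaustive search is therefore asymptotically optimal.

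## 1. Introduction

In *active search*, we query the labels of points one at a time, hoping to find many members of a valuable class. Garnett et al. (2012) derived the optimal policy and showed that a short horizon can lose an unbounded factor against a longer one. Looking $\ell$ steps ahead among $n$ points naïvely costs $\mathcal O((2n)^\ell)$. They therefore introduced a simple $k$-nearest neighbor ($k$-NN) model, together with a pruning rule that made four-step lookahead up to a billion times faster on their data. This model became a standard choice in later work.

That speedup suggests that the $k$-NN model might be easy to plan in. Each prediction depends on only $k$ labels, targets only raise probabilities, and nontargets only lower them. The known hardness results for active search do not address this possibility, because they use priors designed to hide information. Could better pruning reach long horizons? Failing that, could an efficient policy approximate them?

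We give negative worst-case answers to both questions. Our first result concerns approximation. With three neighbors, one labeled example of each class, and a polynomially small pseudocount, it is PSPACE-hard to improve the greedy policy's guarantee by any fixed power. Our second result concerns exact lookahead, and holds for every fixed pseudocount, including the original $1/10$. If $k$ may grow with $n$, the Strong Exponential Time Hypothesis (SETH) implies that the best exponent of $n$ is $(1-o(1))\ell$.

Both results are about the objective that the lookahead recursion optimizes. As we will see, the $k$-NN rule is not in general the posterior of a joint distribution on labels, and our first proof depends on this.

Sections 2 and 3 define the problem and review earlier work. Section 4 gives the optimal policy and the guarantee for the greedy policy. Section 5 proves the hardness of approximation, and Section 6 the limits on pruning.

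## 2. Problem Definition

Let $\mathcal X$ be a set of $n$ points in Euclidean space. We call the $k$ nearest neighbors of $x$ its *parents*. Suppose that the observations $\mathcal D$ label $\beta$ parents of $x$, of which $\alpha$ are targets. The model of Garnett et al. (2012, Eq. 7) predicts

$$
\Pr(y=1\mid x,\mathcal D)\triangleq\frac{\gamma+\alpha}{1+\beta},\tag{1}
$$

where $\gamma\in[0,1]$ is a rational *pseudocount*. Starting from $\mathcal D_0$, a policy queries $t$ unlabeled points in sequence, and each label is drawn from (1). The utility is the number of new targets.

We will specify instances by their parent sets. The next lemma supplies coordinates.

**Lemma 1.** *Assign $k$ parents to each of $n$ elements. Suppose that $k+1$ elements, the* base, *have one another as parents, and that the others can be ordered so that each one's parents are earlier or in the base. In polynomial time we can find integer vectors whose $k$ nearest neighbors are exactly the assigned parents.*

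*Proof.* Give the base rank $0$ and the other elements ranks $1,2,\dots$ in order. Create one coordinate for each pair in which one element is a parent of the other. Both elements receive the value $n$ minus the larger of their ranks, and all others receive $0$. Equalize the norms by adding private coordinates equal to $1$. Distance now decreases with inner product. The inner product of $x$ with each parent is $(n-\operatorname{rank}x)^2$, and with any other element it is strictly smaller. $\square$

## 3. Related Work

Jiang et al. (2017) proved that no polynomial-time active search policy has a constant approximation ratio. Nguyen & Garnett (2023) extended this to concave utilities, and Jiang et al. (2019) proved a bound of $\Omega(n^{0.16})$ for the problem of finding a given number of targets cheaply. These bounds are unconditional, but they concern policies with oracle access to a specially constructed prior. Ours require complexity assumptions, but they apply to the model used in experiments and to algorithms that see the whole instance. We know of no earlier hardness result for (1). We borrow from Jiang et al. (2017) the idea of placing a large "treasure" behind a hard problem. Cucala et al. (2009) discuss the incompatibility of the conditionals in another probabilistic nearest neighbor model.

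Section 5 uses stochastic satisfiability (Papadimitriou, 1985; Condon et al., 1997) in the gap form that follows from IP = PSPACE (Shamir, 1992). Encoding quantifiers in a graph with uncertain edges also underlies the PSPACE-hardness of the Canadian traveler problem (Fried et al., 2013). Building reliable devices from unreliable parts goes back to von Neumann (1956) and Moore & Shannon (1956), and we use the amplifier of Valiant (1984). Our contribution is to realize costs, and gates of prescribed reliability, using only the averaging rule (1).

Section 6 uses the split-and-list method of Williams (2005), with the subdivision of blocks used by Bringmann & Slusallek (2021). The trees that arise there resemble the mistake trees of Littlestone (1988).

## 4. The Optimal Policy and the Greedy Policy

Write $p_x$ for the probability in (1). The optimal expected utility with $\ell$ queries remaining satisfies $V_0\triangleq0$ and

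$$
V_\ell(\mathcal D)=\max_x\Big[p_x\big(1+V_{\ell-1}(\mathcal D\cup\{(x,1)\})\big)+(1-p_x)V_{\ell-1}(\mathcal D\cup\{(x,0)\})\Big].
$$

The $\ell$-step policy queries a maximizer, and the greedy policy is the case $\ell=1$. We abbreviate $V_t(\mathcal D_0)$ to $V_t$. Evaluating the recursion depth first takes polynomial space.

Define $\Lambda\triangleq\min(t,1/\gamma)$, with $1/0=\infty$.

**Proposition 1.** *The greedy policy has expected utility at least $V_t/((k+1)\Lambda)$.*

*Proof.* Every query succeeds with probability at least $\gamma/(k+1)$, and $V_t\le t$. This gives the ratio $(k+1)/\gamma$.

If some unlabeled point initially has a labeled target as a parent, the first greedy query succeeds with probability at least $1/(k+1)$. Otherwise all probabilities are at most $\gamma$ until a target is found, so $V_t\le\gamma t\cdot t$. In both cases the ratio is at most $(k+1)t$. $\square$

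## 5. The Hardness of Looking Far Ahead

We begin with a small example. Let $\gamma=0$, and suppose we want a point $b$ to be a target. It has two parents that we may query, $a$ and $d$, which will be targets with probabilities $1/3$ and $1/2$.

Suppose we query $a$ first. If it is a target, $b$ has probability $1/2$ on average, whether or not we query $d$. Otherwise we query $d$ and obtain $\frac12\cdot\frac13$. The total is

$$
\tfrac13\cdot\tfrac12+\tfrac23\cdot\tfrac16=\tfrac{10}{36}.
$$

Suppose instead we query $d$ first. If it is a target, we query $b$ at once, since querying $a$ would lower the average from $1/2$ to $4/9$. Otherwise we query $a$. The total is

$$
\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac19=\tfrac{11}{36}.
$$

Under a joint distribution the order could not matter. Under (1), querying $a$ early has a price. We will use this price to encode a hard decision problem, and then magnify its effect.

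**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $k\ge3$, $\varepsilon\in(0,1)$, and a language in PSPACE. In polynomial time we can map each word to a Euclidean set $\mathcal X$ of $n$ points and a set $\mathcal D_0$ of one target and one nontarget such that, for all $\gamma\in[0,1]$ and all $n^\varepsilon\le t\le n-2$,*

- *$V_t\ge ct$ if the word is in the language;*
- *$V_t\le n^\varepsilon(1+\gamma t)$ otherwise.*

### 5.1. Networks and relays

We first work with $\gamma=0$ and no budget, and we allow an idealized kind of node.

A *network* is an acyclic graph with a *source* labeled $1$, an *anchor* labeled $0$, and a designated *output*. A node is *lit* or *dark* if it is labeled $1$ or $0$. It is *live* if it is unlabeled and has a lit parent. Each node other than the source and anchor has one of two types.

- A *point* lights with probability $\alpha/(1+\beta)$ when queried.
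- A *$p$-gate* lights with probability $p$ if queried while live, and otherwise becomes dark. Its dark parents have no effect on it.

The *value* of a network is the largest probability with which a strategy can light the output.

A *buffer* is a point with one parent. A *toll* is a point with two parents, one of which is the anchor. These behave as a $\frac12$-gate and a $\frac13$-gate, so we may also count them as gates. We call the other gates *ideal*.

Queries to nodes that are not live never help. To see this, simulate a strategy on a virtual copy of the network, and make only those queries that are live in the copy. Inductively, every node lit in the copy is really lit, and every node really labeled is labeled in the copy. Each real success probability is therefore at least the virtual one, and we can couple the outcomes to preserve the invariant. We henceforth allow only live queries. The same coupling shows that a positive pseudocount never hurts.

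Also, changing one gate's probability by $\eta$ changes the value by at most $\eta$, since its two outcomes can be coupled to agree with probability $1-\eta$.

A *relay* on a set $I$ of *inputs* is an acyclic set of new nodes, some designated as outputs. Their parents are new nodes, inputs, or the anchor, and any new node with a parent in $I$ must be a gate. For nonempty $S\subseteq I$, the relay's *strength on $S$* is the largest probability of lighting at least one output when exactly the inputs in $S$ are lit. It has *strength in $[p^-,p^+]$* if this holds for every such $S$.

**Lemma 2.** *Let $g$ be a gate, other than the output, whose children are all gates. Replace it by a relay on its parents with strength in $[p^-,p^+]$, and make the relay's outputs parents of each child of $g$. The new value lies between the values obtained by making $g$ a $p^-$-gate and a $p^+$-gate.*

*Proof.* For the lower bound, play the relay whenever the original strategy queries $g$. Ignore a success with the probability needed to reduce the success rate to $p^-$. An ignored success is harmless because the children are gates.

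For the upper bound, fix the current labels outside the relay. Let $W_1$, $W_0$, and $W_\varnothing$ be the values of the $p^+$-network from these labels when $g$ is lit, dark, and unlabeled. Then $W_1\ge W_0$. Let $\sigma$ be the largest probability of lighting an output of the relay from its current labels if all its inputs were lit. Define

$$
\Psi\triangleq\begin{cases}W_\varnothing&\text{while no input is lit,}\\ \sigma W_1+(1-\sigma)W_0&\text{afterward.}\end{cases}
$$

When the first input lights, the relay is untouched, so $\sigma\le p^+$. At that time $W_\varnothing\ge p^+W_1+(1-p^+)W_0$, so switching formulas does not increase $\Psi$.

A query inside the relay has the same law as if all inputs were lit, so it does not increase $\sigma$ in expectation. A query outside is legal, with the same law, in each game that has positive weight in $\Psi$. Here we use that $\sigma=1$ once an output of the relay is lit. Thus $\Psi$ is a nonnegative supermartingale, and it equals $1$ when the network's output is lit. $\square$

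### 5.2. Building gates from points

A signal is halved when it passes through a point, but a point can listen to three parents. Since $3/2>1$, a ternary tree amplifies weak signals. We use this to drive every nonzero signal to the same level.

**Lemma 3.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Given $p\in[0,1]$, $\eta>0$, and $I$, we can construct in time $\operatorname{poly}(\operatorname{card}I,1/\eta)$ a relay on $I$ with strength in $[p-\eta,p+\eta]$, consisting of points with at most three parents. It has $\operatorname{poly}(1/\eta)$ outputs, and exactly one when $p=\kappa$.*

*Proof.* Take a complete ternary tree of points of depth four, directed toward the root, whose $81$ leaves are buffers on separate inputs. Let $G(S)$ be the largest probability of lighting the root when the inputs in $S$ are lit. Let $f_1(x)\triangleq\mathbb E\,G(S)$, where $S$ contains each input independently with probability $x$.

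We have $G(\varnothing)=0$ and $G(\{i\})=2^{-5}$, so $f_1(0)=0$ and $f_1'(0)=81/32$. Since $G$ is monotone and nonconstant, $f_1'>0$ on $(0,1)$.

We claim that $f_1(x)/x$ is nonincreasing. Run an optimal strategy for $S$, and realize each query by copying a label chosen uniformly from the $\beta$ labeled parents and one fictitious dark parent. Independently keep each member of $S$ with probability $\theta$, obtaining $S'$. Form a second labeling by making the same copying choices with only $S'$ lit.

The chain of copies from a lit root ends at a single input, so the root is lit in the second labeling with probability $\theta G(S)$. Given $S'$ and the past, each new label in the second labeling has the law prescribed by the game for $S'$. The second labeling is therefore a run of a randomized strategy for that game, and $\mathbb E\,G(S')\ge\theta G(S)$. Hence $f_1(\theta x)\ge\theta f_1(x)$, as claimed.

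Next take a point whose parents are two buffers on separate inputs. It can be lit with probability $1/4$ if one input is lit, and $\frac12\cdot\frac12+\frac14\cdot\frac13=\frac13$ if both are. The corresponding polynomial is $f_2(x)=x/2-x^2/6$. Put $f\triangleq f_2\circ f_1$, which is increasing on $[0,1]$, and

$$
\rho(x)\triangleq\frac{f(x)}x=\frac{f_1(x)}x\Big(\frac12-\frac{f_1(x)}6\Big).
$$

Then $\rho'<0$ on $(0,1)$, and $\rho(0)=81/64>1>\rho(1)$. So $f$ has a unique positive fixed point $\kappa$, and $0\le f'(\kappa)=1+\kappa\rho'(\kappa)<1$. Since $f$ is a fixed rational polynomial, bisection approximates $\kappa$ efficiently.

Below $\kappa/2$, applying $f$ multiplies $x$ by at least $\rho(\kappa/2)>1$. On $[\kappa/2,1]$, compactness shows that it shrinks $|x-\kappa|$ by a constant factor. Thus $\mathcal O(\log\frac1{x_0}+\log\frac1\eta)$ iterations bring all of $[x_0,1]$ within $\eta$ of $\kappa$.

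Now put a buffer on each input in $I$ and merge these buffers by a balanced binary tree of points. This relay has strength at least $1/(4\operatorname{card}I)$. Given a single-output relay, feed $162$ copies of it into two ternary trees, and feed their roots into the two-buffer construction. By Lemma 2, this changes the strength on each $S$ from $x$ to $f(x)$. Repeating $\mathcal O(\log(\operatorname{card}I/\eta))$ times proves the case $p=\kappa$.

For general $p$, append a path of $j$ buffers, where $\eta/8<2^{-j}\le\eta/4$, and use $u$ copies in parallel. If each copy had strength exactly $\kappa$ before the buffers, the total strength would be $1-(1-2^{-j}\kappa)^u$. This rises toward $1$ in steps of at most $\eta/4$, so some $u=\mathcal O(\eta^{-1}\log\eta^{-1})$ brings it within $\eta/2$ of $p$. Building each copy to accuracy $\eta/(2u)$ adds at most $\eta/2$. $\square$

### 5.3. A hard problem with prices

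Let $\Phi(u_1,v_1,\dots,u_r,v_r)$ be a CNF formula with $m$ clauses. In round $i$ a player chooses $u_i$, and then $v_i$ is drawn uniformly at random. It is PSPACE-hard to distinguish the *yes case*, in which the player can satisfy $\Phi$ with probability $1$, from the *no case*, in which every strategy does so with probability at most $1/2$. This follows from the public-coin protocol with perfect completeness of Shamir (1992), by encoding the verifier's computation in additional chosen variables; see also Condon et al. (1997).

We build a network of gates, some of which are *priced*. All priced gates are $1$-gates. Set $F\triangleq8rm$, $\delta\triangleq1/F$, and $q\triangleq(1-\delta)^m$.

- Round $i$ has priced gates for the literals $u_i$ and $\neg u_i$. Their parent is the last gate of the previous round, or the source if $i=1$. Both feed a $1$-gate.
- That gate feeds a $\frac12$-gate for $v_i$ and a priced gate for $\neg v_i$. Both feed a $1$-gate that ends the round.
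- Each clause has a $\delta$-gate whose parents are the gates of its literals.
- A path of $F$ priced gates follows the last round.
- A $1$-gate $z$ has as parents all clause gates and the end of the path.

Whatever the random outcomes, it is possible to light $z$ and every priced gate. Let $C$ be the least expected number of priced gates that must be queried, or *bought*, to light $z$.

**Lemma 4.** *Put $C_0\triangleq3r/2+qF$. Then $C\le C_0$ in the yes case, and $C\ge C_0+1/4$ in the no case.*

*Proof.* Sample every gate's outcome in advance, and set $v_i=1$ if its gate would light.

In the yes case, follow the winning strategy, buying $\neg v_i$ only when $v_i=0$. All clause gates become live. Query them, and buy the path if all are dark. The expected cost is $C_0$.

In the no case, fix a deterministic strategy. For each $v$, consider its *reference run*, in which no clause gate would light. That event has probability $q$. The run must pass through every round and the path, so it buys at least $r+\operatorname{card}\{i:v_i=0\}+F$ gates.

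Let $u_i$ be the value it buys first in round $i$. This depends only on $v_1,\dots,v_{i-1}$. Hence, for at least half of all $v$, the assignment $(u,v)$ violates some clause. Fix such a $v$ and such a clause.

If the reference run queries this clause's gate, it has lit a literal that is false under $(u,v)$. This takes an additional purchase, which adds $q$ to the expected cost given $v$. If it does not query the gate, the run is unchanged when this is the only clause gate that would light. That event has probability at least $\delta q$, so it adds at least $\delta qF=q$.

Since $1-q\le1/(8r)$, we obtain

$$
C\ge q\big(\tfrac{3r}2+F+\tfrac12\big)=C_0+\tfrac12-(1-q)\tfrac{3r+1}2\ge C_0+\tfrac14.\qquad\square
$$

### 5.4. Charging the prices

We now use the opening example to turn prices into probabilities. Let $\varphi\triangleq(\sqrt5-1)/2$.

**Lemma 5.** *From $\Phi$ we can construct in polynomial time a network and a number $\xi>0$, with $1/\xi$ polynomially bounded, such that the value is at least $\varphi+\xi$ in the yes case and at most $\varphi-\xi$ in the no case. Every point in the network is a buffer fed by a $\kappa$-gate, a toll fed by a $\kappa$-gate, or a child of exactly one buffer and one toll.*

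*Proof.* Let $P$ be the number of priced gates. Give each priced gate $g$ a *bank* of $w$ tolls as its new parents. Each toll $a$ is fed by its own $\kappa$-gate $o$, which has the former parents of $g$. For each toll, also add a $\kappa$-gate $e$ with parent $z$, a buffer $d$ with parent $e$, and a point $b$ with parents $a$ and $d$. Let $J\triangleq Pw$, and let $B$ count the points $b$ that are eventually lit.

Sample the outcomes of all gates, including tolls, in advance. A bank *fails* if it contains no pair $o,a$ that would both light. The probability that some bank fails is $\zeta\le P(1-\kappa/3)^w$. Choose $w=\mathcal O(\log P)$ so that $J\zeta\le\kappa/400$.

Until $z$ is lit, assign each toll the following potential.

| State | Potential |
|---|---|
| $o$ would not light | $\kappa/4$ |
| $o$ would light, $a$ unlabeled | $\kappa\cdot\frac{11}{36}+(1-\kappa)\cdot\frac16=\frac16+\frac{5\kappa}{36}$ |
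| $a$ dark | $\kappa/6$ |
| $a$ lit | $1/2$, or the label of $b$ once queried |

By the opening example, this is the largest probability of lighting $b$ if $e$ and $o$ are both available to query. The initial total potential has mean

$$
K\triangleq J\Big[\kappa\big(\tfrac16+\tfrac{5\kappa}{36}\big)+(1-\kappa)\tfrac\kappa4\Big].
$$

Querying a toll gives expected potential $\frac13\cdot\frac12+\frac23\cdot\frac\kappa6$, a decrease of exactly $\kappa/36$. Other queries preserve the expected potential. Each toll query succeeds with probability $1/3$, so the expected total decrease is $\kappa/12$ times the expected number of tolls lit.

We claim that

$$
\big|\max\mathbb E[B]-(K-\kappa C/12)\big|\le J\zeta.\tag{2}
$$

For the upper bound, we may assume that the strategy continues until no node is live. It then lights $z$ unless a bank fails. Stop the accounting when $z$ is lit or play ends. The conditional expectation of $B$ is at most the potential at that time.

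Each formerly priced gate lit by then requires a lit toll in its own bank. A player in the priced network can imitate the strategy by simulating the banks privately, and can finish at cost at most $P$ if a bank fails. So the expected number of lit tolls is at least $C-P\zeta$, which proves the upper bound.

For the lower bound, first imitate an optimal strategy for the priced network. To buy a gate, query its bank until a toll lights. End this phase when $z$ is lit or a bank is exhausted. The expected number of lit tolls is at most $C$.

In the second phase, query every $e$ and every live $d$. Whenever $d$ is lit and $a$ is unlabeled, query $b$ at once. Then exhaust the live nodes other than the points $b$, and finally query the remaining live points $b$. If $z$ were declared lit and every $o$ made available for this phase, it would attain the potential exactly. That modification changes nothing unless a bank fails, so it affects $\mathbb E[B]$ by at most $J\zeta$. This proves (2).

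Let $\mu\triangleq K-\kappa C_0/12-\kappa/96$. Since $K\ge J\kappa/6$ and $C_0\le P$, we have $0<\mu\le J$. By Lemma 4 and (2), $\max\mathbb E[B]$ is at least $\mu+\kappa/200$ in the yes case and at most $\mu-\kappa/200$ in the no case.

Give each $b$ a child that is a $\lambda$-gate, where $\lambda\triangleq\kappa/(400J^2)$. We have

$$
\lambda B-\lambda^2J^2\le1-(1-\lambda)^B\le\lambda B.
$$

The largest probability of lighting some $\lambda$-gate is therefore at least $\lambda(\mu+\kappa/400)$ in the yes case and at most $\lambda(\mu-\kappa/400)$ in the no case.

Finally, attach a $p$-gate to the source, where $(1-p)(1-\lambda\mu)=1-\varphi$. The output is a $1$-gate whose parents are this gate and all the $\lambda$-gates. Since $1-p>1/3$, we may take $\xi\triangleq\lambda\kappa/1200$. $\square$

### 5.5. Magnifying the gap

*Proof of Theorem 1.* Reduce the word to a formula $\Phi$, and let $N$ be its length. By padding, we may assume that $N$ is large. Turn the network of Lemma 5 into a relay by replacing its source with a $1$-gate on the inputs. Call this relay the *core*.

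Following Valiant (1984), start from a single $x$-gate and repeatedly form two parallel branches, each consisting of two copies of the previous relay in series. In a series, the outputs of the first copy are the inputs of the second. After $j$ repetitions there are $4^j$ gates, and the strength is the $j$th iterate of

$$
A(x)\triangleq1-(1-x^2)^2.
$$

This map is increasing, and its only fixed point in $(0,1)$ is $\varphi$. Moreover, $A'(\varphi)>1$ and $A(x)\le2x^2$. So some $j=\mathcal O(\log(1/\xi)+\log N)$ maps $\varphi-\xi/2$ below $2^{-N}$, while $\varphi+\xi/2$ remains above $1/2$.

Attach this relay to a source. Feed its outputs into a $\kappa$-gate, followed by a buffer $h$ that serves as the network's output. Replace each of the $4^j$ gates by a core.

Next replace every ideal gate, in topological order, by a relay from Lemma 3. Use an accuracy $\eta\le\kappa/2$ such that $\eta$ times the size of a core is at most $\xi/2$. At each replacement the children are gates, so Lemma 2 applies. Buffers and tolls remain points, because the $\kappa$-gates feeding them receive single-output relays. The number of outputs in Lemma 3 does not depend on the number of inputs, so every input set has polynomial size. The resulting network $H$ has polynomial size and consists of points with at most three parents.

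By Lemma 2, the value of $H$ lies between the values obtained by shifting all ideal probabilities down by $\eta$ and up by $\eta$, truncated to $[0,1]$. Either shift changes the strength of a core by at most $\xi/2$. Applying Lemma 2 to the cores shows that $H$ has value at least $\kappa/8$ in the yes case and at most $2^{-N}$ in the no case.

Add an unlabeled base of $k+1$ points, and use it to pad every parent set to size $k$. Let $n_0$ be the number of nodes so far, and put $n\triangleq(2n_0)^{\lceil1/\varepsilon\rceil}$. Add $n-n_0$ *treasure* points, each having $h$ and $k-1$ base points as parents. Apply Lemma 1, and let $\mathcal D_0$ consist of the source and the anchor.

In the yes case, we can light $h$ with probability at least $\kappa/8$ in at most $n_0$ queries, for any $\gamma$ and without querying the base. At least $t-n_0\ge t/2$ queries remain for treasure points, each of which then has probability at least $1/2$. Thus $V_t\ge\kappa t/32$.

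In the no case, note that treasure points are parents of nothing. Couple the other queries with the process for $\gamma=0$. There are at most $n_0$ of them, and each introduces a disagreement with probability at most $\gamma$. When $\gamma=0$, no base point can light, and $h$ lights with probability at most $2^{-N}$. So the probability that any parent of a treasure point is ever lit is at most $\gamma n_0+2^{-N}$. Without a lit parent, a treasure point has probability at most $\gamma$. Since $n$ is polynomial in $N$, we have $t2^{-N}\le1$, and

$$
V_t\le n_0+t\big(\gamma+\gamma n_0+2^{-N}\big)\le(n_0+1)(1+\gamma t)\le n^\varepsilon(1+\gamma t).\qquad\square
$$

### 5.6. Consequences

**Corollary 1.** *Fix $k\ge3$ and $\delta,\varepsilon\in(0,1)$. Let $t\le n-2$ and $\gamma$ be polynomial-time computable functions of $n$ with $\Lambda\ge n^\delta$. Approximating $V_t$ within a factor $\Lambda^{1-\varepsilon}$ is PSPACE-hard. No randomized polynomial-time policy achieves this ratio unless BPP = PSPACE.*

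*Proof.* Apply Theorem 1 with exponent $\delta\varepsilon/2$. Since $(1+\gamma t)/t\le2/\Lambda$, the two cases differ by a factor of at least $(c/2)\Lambda^{1-\varepsilon/2}$, which exceeds $2\Lambda^{1-\varepsilon}$ for large $n$. A policy's utility lies in $[0,n]$, so polynomially many simulations estimate its mean well enough to distinguish the cases. $\square$

By Proposition 1, the exponent cannot be increased beyond $1$. Unlimited preprocessing does not help either. If every instance had a policy achieving this ratio that was representable by a polynomial-size circuit, we could guess and simulate that circuit, giving MA = PSPACE. This limits the worst-case guarantees available to learned policies such as those of Nguyen et al. (2024).

A small pseudocount is necessary for a large gap, again by Proposition 1. It is not necessary in the weighted model, where $\alpha$ and $\beta$ are sums of nonnegative weights. For $k\ge4$, give the padding weight $0$ and the other parents weight $n$. At every unlabeled point outside the base, include the anchor as a parent with additional weight $n-1$. The prediction becomes $(\gamma/n+\alpha)/(1+\beta)$. The same proof then makes the factor $t^{1-\varepsilon}$ PSPACE-hard for every fixed $\gamma$, provided $t\ge n^\delta$.

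Theorem 1 even allows $t=n-2$, where every policy labels every point. Under a joint distribution, all policies would then tie. Under (1), it is PSPACE-hard to tell whether some ordering has expected utility $cn$ or none exceeds $2n^\varepsilon$, when $\gamma\le1/n$. A long-horizon value computed from this model should therefore not be read as a posterior expectation about a fixed set of targets.

## 6. Limits on Bounding the Search Space

We now turn to exact lookahead with a fixed horizon and a fixed pseudocount. SETH (Impagliazzo & Paturi, 2001) asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $\mathcal O(2^{(1-\delta)N})$.

**Theorem 2.** *Assume SETH, and fix a rational $\gamma\in[0,1]$ and $\varepsilon\in(0,1)$. For every sufficiently large constant $\ell$, no deterministic algorithm that takes $\mathcal X$, $k$, and $\mathcal D_0$ as input computes $V_\ell$, or an optimal first query for horizon $\ell$, in time $\mathcal O(n^{(1-\varepsilon)\ell})$.*

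We first identify the optimal policies when every point has many labeled parents. We then encode satisfiability in those policies.

### 6.1. Perfect trees

Take an acyclic graph on $n_0\ge\ell$ *candidates*. A deterministic $\ell$-step policy that queries only candidates is a family $(x_\tau)$, indexed by the binary strings $\tau$ of length less than $\ell$. Here $x_\tau$ is the query made after observing the labels $\tau$. Write $\preceq$ for the prefix relation. Call the policy *perfect* if, for every proper prefix $\rho$ of every $\tau$,

$$
x_\rho\text{ is a parent of }x_\tau\iff\rho1\preceq\tau.
$$

That is, each query has all earlier targets as parents, and none of the earlier nontargets.

**Lemma 6.** *For fixed $\ell$ and $\gamma$, we can extend the graph to an instance with $\mathcal O(n_0)$ points in which $V_\ell$ determines whether a perfect policy exists. If one exists, every optimal policy is perfect.*

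*Proof.* Let $M$ be a large even constant depending on $\ell$, and put $k\triangleq M+n_0$. Add $M$ labeled points, half of them targets, as parents of every candidate. Pad the candidates' parent sets to size $k$ using $n_0$ unlabeled fillers. The fillers and the $M$ labeled points take their parents from a base of labeled nontargets. Apply Lemma 1.

A filler always has probability at most $1/M$. If a candidate has $\beta$ newly labeled parents, of which $\alpha$ are targets, its probability is

$$
\frac{\gamma+M/2+\alpha}{1+M+\beta}=\frac12+\frac{\gamma-\frac12+\alpha-\beta/2}{1+M+\beta}.
$$

For large $M$, a filler forfeits nearly $1/2$, while all later effects total $\mathcal O(\ell^2/M)$. So an optimal policy queries only candidates. It reaches $\tau$ with probability $2^{-|\tau|}+\mathcal O_\ell(1/M)$, and its expected utility is

$$
\frac\ell2+\frac{\ell(\gamma-\frac12)}M+\frac1M\sum_\tau2^{-|\tau|}\Big(\alpha_\tau-\frac{\beta_\tau}2\Big)+\mathcal O_\ell(M^{-2}).
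$$

The quantity $\alpha_\tau-\beta_\tau/2$ is at most half the number of ones in $\tau$. Equality holds exactly when the condition for perfection holds at $\tau$, and otherwise the deficit is at least $1/2$. The sum is therefore $\ell(\ell-1)/8$ for a perfect policy, and at least $2^{-\ell}$ smaller for any other. Choose $M$ so that the error term is below $2^{-\ell}/(4M)$. $\square$

### 6.2. Encoding a formula

*Proof of Theorem 2.* Let $q$ be given by SETH for $\delta=\varepsilon/2$. Put $s\triangleq\lceil q\log_2(\ell q)\rceil$ and $r\triangleq\ell-s-1$. Take a $q$-CNF formula on $N$ variables, padded so that $rq$ divides $N$.

Split the variables into $r$ equal *blocks*, and each block into $q$ equal *cells*. There are at most $(rq)^q\le2^s$ sets of $q$ cells. Assign one such set $Q_w$ to each $w\in\{0,1\}^s$, using every set at least once. Every clause then lies within some $Q_w$.

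For each binary string $\tau$ of length less than $\ell$, create a class of candidates with *address* $\tau$.

- For $0\le i<r$, address $1^i$ has one candidate for each assignment to block $i+1$.
- For $w\in\{0,1\}^s$, address $1^rw$ has one candidate for each assignment to $Q_w$ that satisfies all clauses lying within $Q_w$.
- Every other address has one *plain* candidate, which carries no assignment.

A candidate at address $\rho$ is a parent of a candidate at address $\tau$ exactly when $\rho1\preceq\tau$ and they do not assign different values to any variable. There are at most $2^\ell2^{N/r}$ candidates.

Given a satisfying assignment, choose $x_\tau$ at address $\tau$ to agree with it. This policy is perfect.

Conversely, let $(x_\tau)$ be perfect. Its points are all distinct. Points on one branch are distinct because they are queried once, and points on diverging branches disagree on whether the branching point is a parent.

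Along the all-ones branch each point is a parent of the next, so each address extends the previous one followed by a $1$. There are $\ell$ of these addresses, all shorter than $\ell$. Hence $x_{1^i}$ has address $1^i$, and the first $r$ of these points specify a full assignment.

Consider the points $x_{1^ru}$ with $|u|\le s$. Each has those $r$ points as parents, so its address extends $1^r$ and it agrees with the full assignment. The $2^s-1$ points with $|u|<s$ are themselves parents, so their addresses are shorter than $r+s$. They therefore exhaust the $2^s-1$ plain candidates whose addresses extend $1^r$.

The $2^s$ points with $|u|=s$ must then have addresses of the form $1^rw$. Any two of them disagree on whether some plain candidate is a parent, whereas candidates at one address have the same plain parents. So they occupy all $2^s$ addresses. The full assignment thus satisfies the clauses within every $Q_w$, and hence the formula.

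By Lemma 6, computing $V_\ell$ on $n=\mathcal O(2^{N/r})$ points decides satisfiability. The construction takes time $n^{\mathcal O(1)}$, with an exponent independent of $\ell$. Since $\ell/r\to1$, an algorithm running in time $\mathcal O(n^{(1-\varepsilon)\ell})$ for large $\ell$ would decide satisfiability in time $\mathcal O(2^{(1-\varepsilon/2)N})$, contradicting SETH.

An algorithm that returns only an optimal first query also suffices. If the formula is satisfiable, that query assigns the first block as some satisfying assignment does. Substitute these values and repeat until a constant number of variables remain, then finish by enumeration. Reject if a returned query is not at the empty address. The number of variables shrinks geometrically, so the running time has the same bound. $\square$

### 6.3. Few neighbors

The instances above have $k=\Theta(n)$. One might still hope for a running time of $f(k,\ell)\,n^{\mathcal O(1)}$. This is impossible unless FPT = W[1].

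**Proposition 2.** *For every fixed rational $\gamma\in[0,1)$, computing $V_\ell$ is W[1]-hard with parameter $k+\ell$.*

*Proof.* We reduce from finding a clique of size $j$, which is W[1]-hard (Downey & Fellows, 1995). Put $E\triangleq\binom j2$, $\ell\triangleq j+E$, $M\triangleq\ell^2$, and $k\triangleq M+2$. Assume that $j\ge3$, and add isolated vertices until there are at least $\ell$.

Each vertex becomes a point whose parents are $M+1$ labeled targets and one shared unlabeled filler. Each edge becomes a point whose parents are $M$ of those targets and its two endpoints. The filler and the labeled targets take their parents from a base of labeled nontargets. Apply Lemma 1, and write

$$
p\triangleq1-\frac{1-\gamma}{M+2},\qquad\Delta\triangleq\frac{1-\gamma}{(M+2)(M+3)}.
$$

No probability ever exceeds $p+\Delta$. The filler has probability at most $1/(M+3)$, so querying it is worse than spending the remaining budget on vertices. With the filler unlabeled, each vertex has probability $p$. An edge has probability $p+\Delta$ if both endpoints are known targets, and at most $p$ otherwise.

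Querying $E$ edges of the former kind leaves at most $j$ queries for their endpoints, which must then form a clique. So without a clique, $V_\ell\le\ell p+(E-1)\Delta$. With a clique, query its vertices. If all are targets, query its edges, and otherwise query more vertices. This gives $\ell p+p^jE\Delta$, which is larger because $p^j\ge1-j/(M+2)>1-1/E$. $\square$

## 7. Conclusion

We have shown that the simple structure of the $k$-NN model does not make planning easy in the worst case. For polynomially large budgets and polynomially small pseudocounts, the greedy guarantee has the best possible exponent for every fixed $k\ge3$, unless BPP = PSPACE. For every fixed pseudocount and unrestricted $k$, the exponent of exhaustive lookahead is asymptotically optimal under SETH. Any proof that pruning does much better must use further properties of the data.

Several cases remain open. Our instances have growing dimension, and Theorem 1 does not cover $k=2$. We have also not determined the complexity of the unweighted model when $k$ and $\gamma>0$ are both constants, where the greedy policy already achieves a constant ratio.
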